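# LOCAL DICTIONARY IDENTIFIABILITY IS GLOBAL: THE EXACT SAMPLE THRESHOLD FOR BARELY SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the identification of an orthonormal basis $\mathbf\Phi$ of $\mathbb R^K$ from $N$ signals $Y=\mathbf\Phi X$ by $\ell^1$ minimisation, when $X$ is Bernoulli-Gaussian with a proportion $p$ of zeros. For every $p$ below an absolute constant and every $N\ge K$ we prove that, except with exponentially small probability, $\mathbf\Phi$ is a local minimiser if and only if it is the unique global minimiser among all bases with unit atoms. No margin in the local condition is required. This determines the exact number of samples needed for global identifiability, which is $(\pi/2+o(1))K/p^2$ as $p\to0$.

## 1. INTRODUCTION

Sparse methods need a dictionary that fits the data. A common way to learn one is to minimise the $\ell^1$ norm of the coefficients of a training set. Since this problem is not convex, two questions arise: how many samples make the generating dictionary a local minimiser, and how many more make it the global one?

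Gribonval and Schnass [7] studied the first question for an orthonormal basis (ONB) and random coefficients that vanish with probability $p$. Starting from an algebraic condition [6], they sketched a proof that $N\gg Kp^{-2-1/(K-1)}$ samples suffice, with a failure probability decaying polynomially in $N$. Local identifiability was later proved for incoherent bases from $O(K\log K)$ samples [8, 17], and for overcomplete dictionaries [4].

Less has been published on the second question. Wu and Yu [17] asked whether their local conditions also give global identifiability. Wang, Wu and Yu [16] showed that the generating basis can be the only *sharp* local minimum, and also that a local minimum need not be global. Hu and Huang [9] and Sun and Huang [14] obtained global identifiability for different criteria, which involve the volume of the dictionary. Other methods recover the atoms one at a time [11, 13, 2]. None of these works locates the sample threshold for the global minimum of the $\ell^1$ criterion.

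We treat small $p$, the regime in which the exponent of $p$ in [7] matters. There the answer to the second question is that *no further sample is needed*: the local condition of [6], which can be checked by linear programming, certifies global optimality (Theorem 5.1). We deduce the exact global threshold (Theorem 5.2). This threshold is out of reach of arguments that minimise over one direction at a time (Proposition 5.3).

## 2. DICTIONARY LEARNING VIA $\ell^1$-MINIMISATION

For a $K\times K$ matrix $\mathbf\Psi$ with unit columns, let
$$\mathcal C(\mathbf\Psi)=\min\{\|X'\|_1:\ \mathbf\Psi X'=Y\},$$
with value $+\infty$ if the constraint is infeasible. Here $Y=\mathbf\Phi X$ with $\mathbf\Phi$ orthogonal. We compare two properties.

- **(L)** $\mathbf\Phi$ is a local minimiser of $\mathcal C$.
- **(G)** The global minimisers of $\mathcal C$ are exactly the signed column permutations of $\mathbf\Phi$.

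Replacing $\mathbf\Psi$ by $\mathbf\Phi^T\mathbf\Psi$ shows that both depend only on $X$, so we take $\mathbf\Phi=\mathrm{Id}$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $P_J$ for the projection on a set $J$ of coordinates. Put
$$m=\sqrt{2/\pi},\qquad f(w)=\frac{\|X^Tw\|_1}{mN}.$$
For invertible $\mathbf\Psi$, write the rows of $\mathbf\Psi^{-1}$ as $r_kw_k^T$ with $\|w_k\|=1$ and $r_k>0$. Since $r_k\langle w_k,\mathbf\Psi e_k\rangle=1$, we have $r_k\ge1$. Moreover
$$\mathcal C(\mathbf\Psi)=mN\sum_kr_kf(w_k).\tag{1}$$
The quantity $\Delta=\sum_k(r_k-1)$ measures how oblique $\mathbf\Psi$ is. For a unit vector $w$, let $b(w)=(1-\|w\|_\infty^2)^{1/2}$ be its distance to the nearest coordinate axis.

## 3. LOCAL CONDITIONS AND A GLOBAL INEQUALITY

We keep the notation of [7]. The $k$-th row $x_k$ of $X$ has support $\Lambda_k$ and signs $s_k$ on $\Lambda_k$. After this row is deleted, the columns in $\Lambda_k$ form $X_k$ and the others form $\bar X_k$. The condition of [6] is

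- **(C)** For each $k$ there is $d_k$ with $\bar X_kd_k=X_ks_k^T$ and $\|d_k\|_\infty<1$.

The one-sided derivative of $f$ at $e_k$ in a direction $v\perp e_k$ is
$$D_k(v)=\frac{\langle X_ks_k^T,v\rangle+\|\bar X_k^Tv\|_1}{mN}.$$
By the separation theorem, (C) with $\le1$ in place of $<1$ is equivalent to the following necessary condition from [8].

- **(D)** $D_k(v)\ge0$ for all $k$ and all $v\perp e_k$.

**Lemma 3.1** *We have (C) $\Rightarrow$ (D) and (G) $\Rightarrow$ (L) $\Rightarrow$ (D).*

**Proof:** Only the last implication needs an argument. Normalising the columns of $\mathrm{Id}-te_kv^T$ gives a basis of cost $mN[f(e_k+tv)+\sum_{j\ne k}(1+t^2v_j^2)^{1/2}f(e_j)]$. Differentiate at $t=0^+$. ∎

To couple the rows of an arbitrary competitor we use a form of trace duality.

**Lemma 3.2** *For every symmetric matrix $M$,*
$$\operatorname{tr}M\le\sum_k\|Mw_k\|+\|M\|\Delta.\tag{2}$$
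*For every symmetric matrix $A$ with zero diagonal,*
$$\sum_k\Big(w_k^TAw_k+\tfrac12\|Aw_k\|^2\Big)\ge-(1+\|A\|)\Delta.\tag{3}$$

**Proof:** From $\mathbf\Psi\mathbf\Psi^{-1}=\mathrm{Id}$ we get $\operatorname{tr}M=\sum_kr_k\langle Mw_k,\mathbf\Psi e_k\rangle\le\sum_kr_k\|Mw_k\|$, which gives (2). For (3), take $M=\mathrm{Id}+A$ and use $\sqrt{1+2q}\le1+q$. ∎

## 4. RANDOM SPARSE MODEL ON $X$

### 4.1 The model

Let $x_{kn}=z_{kn}g_{kn}$, where $G=(g_{kn})$ is standard Gaussian, $z_{kn}\in\{0,1\}$ vanishes with probability $p$, and all variables are independent. Set
$$\nu=\sqrt{K/N},\qquad \kappa=\frac{\nu}{mp}.$$
Thus $\kappa=1$ means $N=\pi K/(2p^2)$. Let $U$ be the matrix with zero diagonal and
$$U_{kj}=\frac1{mpN}\sum_n\operatorname{sign}(x_{kn})\,x_{jn}\qquad(j\ne k),$$
where $\operatorname{sign}0=0$. Its $k$-th row is denoted $U_k$.

### 4.2 Geometric insight

There are two obstacles at $\kappa\approx1$.

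First, the expected advantage of an axis over a generic direction is only about $p/2$, and $f$ fluctuates by more than that. However, much of the fluctuation is a quadratic form, which cancels when summed over an ONB. What remains lowers $f$ by at most about $0.45p$.

Second, at the threshold $D_k$ may vanish in a direction close to $-U_k$. Moving $w_k$ by $b$ along the sphere can then lower $f$ by $b^2/2$. Such moves would be free if they combined into a rotation. But $U$ is far from skew-symmetric, so they make the basis oblique, and $\Delta$ outweighs the gain.

### 4.3 Outline of the approach

We use three properties, with parameters $L\ge1$ and $\eta,\tau,\gamma,\omega\in(0,1)$.

**P1** We have $\|U\|\le L$, and for every $k$, $\|U_k\|\le1+\eta$ and $\sum_j(U_{kj}-U_{jk})^2\le4/5$.

**P2** For every $k$, $|f(e_k)-(1-p)|\le\omega p$. For every unit $w=ae_k+v$ with $a>0$, $v\perp e_k$ and $\|v\|\le\tau$,
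$$f(w)-f(e_k)\ge p\big((1-\eta)\|v\|+\langle U_k,v\rangle\big).$$

**P3** There is a symmetric matrix $E$ with zero diagonal such that $\|E\|\le Lp$, $\|P_JEe_k\|\le\eta p$ for all $k$ and all $|J|\le\gamma K$, and for every unit $w$,
$$f(w)\ge1-p+w^TEw+p\,b(w)/100-\omega p.$$

The first proposition is deterministic.

**Proposition 4.1** *For every $L$ there is $\eta_0>0$ with the following property. Given $\tau\le\eta\le\eta_0$ and $\gamma$, if $\omega$ and $p$ are small enough in terms of $L,\eta,\tau,\gamma$, then **P1-3** and (D) imply (G).*

**Proposition 4.2** *There is an absolute constant $L$ with the following property. For every $\eta\le1/100$ there are $\tau\le\eta$ and $\gamma$ such that, for every $\omega$, there are $p_0,c,C>0$ for which the following holds. If $p\le p_0$ and $1/2\le\kappa\le1+\eta/2$, then **P1-3** hold and $\max_k\|U_k\|\le\kappa+\eta/2$, except with probability $Ce^{-cK}$.*

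These propositions and the results of the next section are proved in the appendix.

## 5. QUANTITATIVE BEHAVIOUR

**Theorem 5.1** *There are absolute constants $p_0,c,C>0$ such that, for all $0<p\le p_0$ and $N\ge K\ge2$, the properties (C), (L) and (G) are equivalent, except with probability*
$$C\exp\big(-c\max\{K,p^2N\}\big).\tag{4}$$

Suppose the samples arrive one by one. Summing (4) shows that, except with probability $C'p^{-2}e^{-c'K}$, the equivalence holds for all $N\ge K$ simultaneously. The sample that makes $\mathbf\Phi$ a local minimiser also makes it the unique global one.

**Theorem 5.2**

*(a) For every $\zeta\in(0,1)$ there are $p_0,c,C>0$, depending only on $\zeta$, such that for $p\le p_0$ and $N\ge K\ge2$, except with probability (4),*
$$N\ge(1+\zeta)\frac{\pi K}{2p^2}\ \Longrightarrow\ \text{(G) holds},\qquad N\le(1-\zeta)\frac{\pi K}{2p^2}\ \Longrightarrow\ \text{(L) fails}.$$

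*(b) Fix $p\le p_0$, with $p_0$ from Theorem 5.1. For a standard normal variable $g$, let*
$$\delta(p)=1-\min_{t\ge0}\big\{(1-p)(1+t^2)+p\,\mathbb E(|g|-t)_+^2\big\}.$$
*Let $K\to\infty$ and $K/N\to\delta\in(0,1)$. The probability of (G) tends to $1$ if $\delta<\delta(p)$, and to $0$ if $\delta>\delta(p)$.*

Compared with [7], the minimum is global, the exponent of $p$ is $2$ in every dimension, the constant is exact, and the failure probability is exponential in $N$. The function $\delta(p)$ comes from the familiar phase transition of $\ell^1$ recovery [1, 10]. What is new is that it governs the global minimum of a nonconvex problem.

The interaction between the atoms is essential.

**Proposition 5.3** *Let $K\to\infty$ and $p\to0$, and let $p^2N/K$ converge to a number in $(\pi/2,4)$. With probability tending to one, (G) holds although $\min_{\|w\|=1}f(w)<\min_kf(e_k)$.*

Theorem 5.1 cannot extend to all the subgaussian laws allowed in [7]. For amplitudes $\pm1$, condition (C) holds for large $N$. Yet rotating two atoms by $\pi/4$ multiplies their expected cost by $(1+p)/\sqrt2$, so (G) fails for large $N$ whenever $p<\sqrt2-1$.

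## 6. CONCLUSION

For Bernoulli-Gaussian coefficients with few zeros, local and global identifiability of an ONB are the same event up to an exponentially small probability, and their common threshold is explicit. Our constant $p_0$ is small and we have not computed it. Whether the equivalence holds for every $p\in(0,1)$ remains open. The results concern the minimiser of the criterion and do not provide an efficient algorithm for finding it.

## A. PROOFS

### A.1 Proof of Proposition 4.1

Here $C$ denotes constants depending only on $L$. A number $\sigma\le1/50$, also depending only on $L$, is fixed in Step 2. We may assume that $p\le\tau\le\eta\le\sigma/2$ and that $p$ is small in terms of $L$. Put
$$\varepsilon=\sqrt\eta,\qquad \xi=\varepsilon+\frac{\omega+\sqrt p}{\gamma\tau}.$$
By **P3**, $f\ge0.99$ on the unit sphere. Hence $X$ has rank $K$, and only invertible $\mathbf\Psi$ are feasible. Fix one and write $b_k=b(w_k)$.

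**Sorting the rows.** Call row $k$ *near* if $b_k\le\tau$ and $r_k\le2$. Two near rows $k,l$ cannot have the same nearest axis, since for a suitable sign this would give
$$1/r_k=\langle w_k\pm w_l,\mathbf\Psi e_k\rangle\le4\tau<1/2.$$
After a signed permutation of the atoms, every near row therefore has the form $w_k=a_ke_k+v_k$ with $a_k>0$, $v_k\perp e_k$ and $\|v_k\|=b_k$.

If at most $\gamma K$ rows are not near, let $I$ be the set of near rows. Otherwise let $I=\emptyset$. Let $J$ be the complement of $I$. Split $I$ into the *critical* rows
$$I_c=\{k\in I:\ \langle U_k,v_k\rangle<-(1-\sigma)b_k\}$$
and the remaining rows $I_r$. Let $\beta_k=\min(b_k,\varepsilon p)$ on $I_c$ and $\beta_k=0$ elsewhere. Define
$$S=\sum_{I_c}b_k\beta_k,\qquad R=\sum_{I_r}b_k,\qquad B=\sum_Jb_k,\qquad \Omega=\Delta+S+pR+pB.$$
If $\Omega=0$, then $\mathbf\Psi$ is a signed permutation. It thus suffices to prove that
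$$\mathcal E:=\frac{\mathcal C(\mathbf\Psi)-\mathcal C(\mathrm{Id})}{mN}\ge\frac\sigma4\,\Omega.$$

At most $B/\tau+\Delta$ rows are not near, so in both cases $|J|\le(B/\tau+\Delta)/\gamma$. Also $pb_k^2\le\varepsilon b_k\beta_k$ on $I_c$, because $p\le\varepsilon$ and $b_k\le\varepsilon^2$. Therefore
$$p|J|\le\frac\Omega{\gamma\tau},\qquad p\sum_Ib_k^2\le\varepsilon\Omega.\tag{5}$$

**Step 1: single rows.** For $k\in I_r$, **P2** gives $f(w_k)-f(e_k)\ge\sigma pb_k/2$.

For $k\in I_c$, **P1-2** give $f(w_k)-f(e_k)\ge-2\varepsilon^2pb_k$. Moreover (D) and convexity give $f(w_k)=a_kf(e_k+v_k/a_k)\ge a_kf(e_k)$. As $f(e_k)\le1$, the difference is also at least $-(1-a_k)\ge-0.51b_k^2$. Together these bounds show that it is at least $-0.51b_k\beta_k$.

Using (1), $f\ge0.99$, and **P3** on $J$, we obtain
$$\mathcal E\ge0.99\Delta-0.51S+\frac\sigma2pR+\frac{pB}{100}+\sum_Jw_k^TEw_k-2\omega p|J|.\tag{6}$$

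**Step 2: critical rows make the basis oblique.** We apply (3) to
$$A=\operatorname{diag}(\beta)U+U^T\operatorname{diag}(\beta).$$
By **P1**, $\|A\|\le2L\varepsilon p\le1$ and $\|A\|_F\le4\sqrt S$. Use the first bound for rows with $b_k>\varepsilon p$, and the second with Cauchy-Schwarz for the others. This gives
$$\sum_{I_c}b_k\|Ae_k\|\le(2L+4)S.\tag{7}$$

Let $q_k=w_k^TAw_k+\frac12\|Aw_k\|^2$. Since $A$ has zero diagonal,
$$q_k\le2\langle Ae_k,a_kv_k\rangle+\tfrac12\|Ae_k\|^2+\|A\|b_k\|Ae_k\|+2\|A\|b_k^2\qquad(k\in I),$$
$$q_k\le3\|A\|b_k+\tfrac12\|A\|^2\qquad(k\in J).$$
For $k\in I_r$ the inner product is at most $\|A\|b_k$. For $k\in I_c$ we have
$$\|v_k+b_kU_k\|^2\le b_k^2\big(1-2(1-\sigma)+(1+\eta)^2\big)\le4\sigma b_k^2,$$
and hence $\|a_kv_k+b_kU_k\|\le3\sqrt\sigma\,b_k$. Summing, with (5) and (7),
$$\sum_kq_k\le-2\sum_{I_c}b_k\langle Ae_k,U_k\rangle+\tfrac12\|A\|_F^2+C\sqrt\sigma S+C\xi\Omega.\tag{8}$$

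Now $\frac12\|A\|_F^2=\sum_k\beta_k\langle Ae_k,U_k\rangle$. With $c_k=2b_k-\beta_k\ge b_k$, the first two terms on the right of (8) add up to
$$-\sum_{k\in I_c}c_k\Big(\beta_k\|U_k\|^2+\sum_{j\in I_c}\beta_jU_{kj}U_{jk}\Big).\tag{9}$$
Critical rows satisfy $\|U_k\|\ge1-\sigma$. Further, $U_{kj}U_{jk}\ge-n_{kj}$, where $n_{kj}=(U_{kj}-U_{jk})^2/4$ is symmetric with row sums at most $1/5$. On $I_c$, both $c_k$ and $\beta_k$ are nondecreasing functions of $b_k$, so $c_k\beta_j+c_j\beta_k\le c_k\beta_k+c_j\beta_j$. It follows that
$$\sum_{k,j\in I_c}c_k\beta_jn_{kj}\le\frac15\sum_{I_c}c_k\beta_k.$$
Thus (9) is at most $-(4/5-2\sigma)S$. Fix $\sigma$ so that $2\sigma+C\sqrt\sigma\le1/20$. Then (3) and (8) give
$$\tfrac34S\le\Delta+C\xi\Omega.\tag{10}$$

**Step 3: the quadratic form cancels.** Apply (2) to $M=\mathrm{Id}-P_I/2$, whose trace is $|J|+|I|/2$. For unit $w$ we have $\|Mw\|^2=1-\frac34\|P_Iw\|^2$. Hence $\|Mw_k\|\le\frac12+\frac34b_k^2$ on $I$, and $\|Mw_k\|\le1-\frac38\|P_Iw_k\|^2$ on $J$. This yields
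$$\sum_J\|P_Iw_k\|^2\le3\Delta+2\sum_Ib_k^2.$$
Let $E'=E-P_IEP_I$, which has zero diagonal and norm at most $2Lp$. By the last bound and (5),
$$\sum_Jw_k^TEw_k\ge\sum_Jw_k^TE'w_k-C\xi\Omega.\tag{11}$$

For $k\in I$ put $y_k=\|E'e_k\|=\|P_JEe_k\|$. If $I\ne\emptyset$ then $|J|\le\gamma K$, so $y_k\le\varepsilon^2p$. Also
$$\sum_Iy_k^2\le\|P_JE\|_F^2\le L^2p^2|J|.$$
The rows of $I_r$ and the critical rows with $b_k>\varepsilon p$ contribute at most $\varepsilon\Omega$ to $\sum_Ib_ky_k$. For the other rows of $I$ we use $b_ky_k\le\sqrt p\,b_k\beta_k+y_k^2/\sqrt p$. With (5) we obtain
$$\sum_Iw_k^TE'w_k\le\sum_I\big(2b_ky_k+2Lpb_k^2\big)\le C\xi\Omega.\tag{12}$$
Similarly,
$$\sum_{k=1}^K\|E'w_k\|^2\le\sum_I\big(2y_k^2+8L^2p^2b_k^2\big)+4L^2p^2|J|\le C\sqrt p\,\xi\Omega.$$
Inequality (3) with $A=E'/\sqrt p$ now gives $\sum_{k=1}^Kw_k^TE'w_k\ge-C\xi\Omega$. Together with (11) and (12),
$$\sum_Jw_k^TEw_k\ge-C\xi\Omega.\tag{13}$$

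**Conclusion.** By (10), $0.99\Delta-0.51S\ge0.19\Delta+0.09S-C\xi\Omega$. Inserting this, (5) and (13) into (6) gives $\mathcal E\ge(\sigma/2-C\xi)\Omega$. Choose first $\eta_0$, and then the bounds on $\omega$ and $p$, so that $C\xi\le\sigma/4$. ∎

### A.2 Probabilistic tools

From now on, "w.h.p." means except with probability $Ce^{-cK}$. These constants may depend on fixed tolerances, but not on $p,K,N$. We may therefore assume that $K$ is large, and intersect polynomially many such events. We always take $p$ small in terms of the tolerances. For the $\psi_1$ and $\psi_2$ norms and for Bernstein's inequality, see [15].

Write $\mathbb E_N$ for the average over $N$ i.i.d. samples. The first lemma is standard chaining.

**Lemma A.1** *Let $n\le N$, and let the functions $F_t$ depend continuously on a parameter $t$ in a subset of the ball of radius $2$ in $\mathbb R^n$. Suppose that $\|F_t\|_{\psi_1}\le\rho\le M$ and $\|F_t-F_{t'}\|_{\psi_1}\le M\|t-t'\|$. Then, except with probability $2e^{-n}$,*
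$$\sup_t|(\mathbb E_N-\mathbb E)F_t|\le C\rho\log(eM/\rho)\sqrt{n/N},$$
*where $C$ is absolute.*

**Proof:** Let $\ell=\log(eM/\rho)$. For $i\ge0$ take a net of mesh $2^{-i}\rho/M$ and size at most $e^{Cn(i+\ell)}$. Write $F_t$ as a telescoping sum along the nets. The term of level $i$ has $\psi_1$ norm at most $3\cdot2^{-i}\rho$. By Bernstein's inequality its deviation is at most $C2^{-i}\rho(\sqrt{u/N}+u/N)$, except with probability $2e^{-u}$. Take $u=C'n(i+\ell)$, apply a union bound, and sum over $i$. ∎

If $\|Z\|_{\psi_2}\le C$ and $\mathbb P(\mathcal A)\le\alpha\le1/2$, then Cauchy-Schwarz gives $\|Z\mathbf 1_{\mathcal A}\|_{L^q}\le C'\sqrt q\,\alpha^{1/(2q)}$ for all $q\ge1$. Hence
$$\|Z\mathbf 1_{\mathcal A}\|_{\psi_1}\le C''(\log(1/\alpha))^{-1/2}.\tag{14}$$

The next lemma follows from Gordon's comparison theorem. The idea of exploiting large deviations of its auxiliary variable is Stojnic's "lifting" [12].

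**Lemma A.2** *Let $g\in\mathbb R^N$, $g'\in\mathbb R^K$ and $g_0\in\mathbb R$ be standard Gaussian, independent of each other and of $G$. For every closed $T\subset\mathbb R^N$ and $t\ge0$,*
$$\mathbb P(G^Tw\in T\text{ for some unit }w)\;\mathbb P(g_0\le-t)\le\mathbb P\big(\operatorname{dist}(g,T)\le\|g'\|-t\big).$$

**Proof:** Gordon's theorem [5] concerns centred Gaussian arrays $V_{ij},W_{ij}$ for which $\mathbb EV_{ij}V_{i'j'}-\mathbb EW_{ij}W_{i'j'}$ is nonnegative, and is zero when $i=i'$. It states that $\min_i\max_j(V_{ij}+\lambda_{ij})$ stochastically dominates $\min_i\max_j(W_{ij}+\lambda_{ij})$, for any numbers $\lambda_{ij}$.

Take $i=(w,y)$ with $\|w\|=1$ and $y\in T$, and $j=u$ with $\|u\|=1$, passing to the limit from finite sets. Let
$$V=w^TGu+g_0,\qquad W=\langle g',w\rangle+\langle g,u\rangle,\qquad\lambda=-\langle y,u\rangle.$$
The covariance difference is $(1-\langle w,w'\rangle)(1-\langle u,u'\rangle)$. The two min-max values are $\min_w\operatorname{dist}(G^Tw,T)+g_0$ and $\operatorname{dist}(g,T)-\|g'\|$. ∎

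We now remove the constant and quadratic parts of the absolute value. Let
$$h(y)=|y|-\tfrac m2(y^2+1),\qquad H(y)=\sum_{n=1}^Nh(y_n).$$
Under the standard normal law, $\mathbb Eh=0$, $\mathbb Eh^2=1-3/\pi<0.0451$ and $\mathbb E(h')^2=1-2/\pi<0.603^2$.

**Lemma A.3** *Fix $\theta\in(0,1)$. If $\nu$ is small enough in terms of $\theta$, then w.h.p., for all unit $w$ and all sets $Q$ of at most $1/\theta$ coordinates,*
$$H(G^Tw)\ge-\big(\min\{0.45,\ 0.61\|P_{Q^c}w\|\}+\theta\big)\sqrt{KN}.$$

**Proof:** Except with probability $2e^{-cN}\le e^{-8K}$, a standard Gaussian $g\in\mathbb R^N$ satisfies $\|(h'(g_n))_n\|\le0.604\sqrt N$. Convexity of the absolute value then gives
$$H(y)\ge H(g)-0.604\sqrt N\|y-g\|-\tfrac m2\|y-g\|^2.$$
For small $\nu$ this implies
$$H(y)\ge H(g)-0.605\sqrt N\,\|y-g\|\qquad\text{whenever }\|y-g\|\le6\sqrt K.\tag{15}$$

*The bound $0.45$.* Use Lemma A.2 with $T=\{H\le-0.45\sqrt{KN}\}$ and $t=3.75\sqrt K$. We have $\|g'\|\le6\sqrt K$ except with probability $e^{-12K}$. Put $Z=-H(g)/(0.605\sqrt N)$. Outside the two exceptional events, $\operatorname{dist}(g,T)\le\|g'\|-t$ and (15) imply
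$$Z+\|g'\|\ge t+\tfrac{0.45}{0.605}\sqrt K\ge4.49\sqrt K.$$
As $h$ is subexponential, $\log\mathbb Ee^{\lambda h}=\frac12\lambda^2\,\mathbb Eh^2+O(|\lambda|^3)$ near $0$. Hence $\mathbb Ee^{tZ}\le e^{0.88K}$ for small $\nu$. From $t\|g'\|\le7.5K+\frac{15}{32}\|g'\|^2$ we get $\mathbb Ee^{t\|g'\|}\le e^{7.5K}4^K\le e^{8.887K}$. By Markov's inequality, the displayed event has probability at most
$$\exp\big((0.88+8.887-3.75\cdot4.49)K\big)\le e^{-7.07K}.$$
Since $t^2/2=7.03125K$, we have $\mathbb P(g_0\le-t)\ge ce^{-7.04K}$. So $T$ is hit with probability at most $Ce^{-0.03K}$.

*The bound $0.61$.* Fix $Q$, a vector $\alpha$ supported on $Q$, and $\rho\ge0$ with $\|\alpha\|^2+\rho^2=1$. Consider the vectors $w=\alpha+\rho v$, with $v$ a unit vector supported on $Q^c$. Condition on the rows of $G$ in $Q$, and apply Lemma A.2 to the other rows, with $t=0$ and
$$T=\{y:\ H(G^T\alpha+\rho y)\le-(0.61\rho+\theta/2)\sqrt{KN}\}.$$
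Unconditionally, $\tilde g=G^T\alpha+\rho g$ is standard Gaussian. So w.h.p. (15) holds at $\tilde g$, $H(\tilde g)>-\frac\theta2\sqrt{KN}$, and $\|g'\|\le1.005\sqrt K$. As $0.605\cdot1.005<0.61$, these events exclude $\operatorname{dist}(g,T)\le\|g'\|$. This proves the bound, with $\theta/2$ in place of $\theta$, for fixed $(Q,\alpha,\rho)$ and all $v$.

Finally, apply Lemma A.1 with $n=2K$ to the functions $h(\langle w,\cdot\rangle)-h(\langle w',\cdot\rangle)$. It provides $\theta'>0$, depending only on $\theta$, such that w.h.p.
$$|H(G^Tw)-H(G^Tw')|\le\tfrac\theta2\sqrt{KN}$$
for all unit $w,w'$ with $\|w-w'\|\le\theta'$. It therefore suffices to consider $(\alpha,\rho)$ in a $\theta'$-net, which leaves polynomially many triples $(Q,\alpha,\rho)$. ∎

**Lemma A.4** *Let $\mu=\mathbb Ef$. For unit $w$, put $t_j=(1-w_j^2)^{1/2}$ and $\Gamma(w)=\sum_jw_j^2\,t_j/(1+t_j)$. Then*
$$1-p+p(1-p)\Gamma(w)\le\mu(w)\le\sqrt{1-p},\qquad\Gamma(w)\ge\frac{b(w)}{1+b(w)}.$$

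**Proof:** We have $\mu(w)=\mathbb Ey$ with $y=(\sum_iz_iw_i^2)^{1/2}$, so the upper bound is Jensen's inequality. Let $y_j=(\sum_{i\ne j}z_iw_i^2)^{1/2}$. From $1-y=\sum_j(1-z_j)w_j^2/(1+y)$ we get
$$\mu(w)-(1-p)=p\sum_jw_j^2\,\mathbb E\frac{y_j}{1+y_j}.$$
Now $y_j\le t_j$ and $\mathbb Ey_j^2=(1-p)t_j^2$, so $\mathbb Ey_j\ge(1-p)t_j$. This gives the lower bound. The last claim follows from $t_j\ge b(w)$. ∎

### A.3 Proof of Proposition 4.2

The assumption on $\kappa$ gives $\nu\le p$, that is, $N\ge K/p^2$. Below, $x$ denotes a generic column of $X$, with coordinates $x(k)$.

**Proof of P1.** Condition on row $k$. W.h.p. the averages over $n$ of $\mathbf 1_{x_{kn}\ne0}$, $|x_{kn}|$ and $x_{kn}^2$ are within any fixed tolerance of $1$, $m$ and $1$. The variables
$$\sqrt K\,U_{kj}/\kappa=N^{-1/2}\sum_n\operatorname{sign}(x_{kn})x_{jn}\qquad(j\ne k)$$
are then independent, centred and uniformly subgaussian, with variance close to $1$. By Bernstein's inequality, w.h.p.
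$$\big|\|U_k\|/\kappa-1\big|\le\eta/4.\tag{16}$$
This argument is valid for every $N\ge K$, whatever the value of $\kappa$.

The variables $\sqrt K(U_{kj}-U_{jk})/\kappa$ are also conditionally independent, centred and uniformly subgaussian. Their variance is
$$\frac{1-p}N\sum_n\big(\mathbf 1_{x_{kn}\ne0}-2m|x_{kn}|+x_{kn}^2\big),$$
which is close to $2-4/\pi<0.73$. As $\kappa\le1.005$, w.h.p. $\sum_j(U_{kj}-U_{jk})^2\le4/5$.

Finally, $mpU$ is the off-diagonal part of $(\mathbb E_N-\mathbb E)\operatorname{sign}(x)x^T$. Lemma A.1 for the functions $\langle u,\operatorname{sign}x\rangle\langle v,x\rangle$ bounds the norm of this matrix by $C\nu$. So $\|U\|$ is bounded by an absolute constant.

**Proof of P2.** The bound on $f(e_k)$ fails with probability at most $2e^{-c\omega^2p^2N}$, so it holds w.h.p. For $v\perp e_k$ with $\|v\|\le1$ and $t>0$, define
$$F_{t,v}(x)=\frac{|x(k)+t\langle v,x\rangle|-|x(k)|}t-\operatorname{sign}(x(k))\langle v,x\rangle,$$
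and let $F_{0,v}(x)=\mathbf 1_{x(k)=0}|\langle v,x\rangle|$. Then
$$f(e_k+tv)-f(e_k)=\mu(e_k+tv)-(1-p)+tp\langle U_k,v\rangle+\frac tm(\mathbb E_N-\mathbb E)F_{t,v}.\tag{17}$$
We have $|F_{t,v}-F_{t,v'}|\le2|\langle v-v',x\rangle|$ and $F_{t,0}=0$. Moreover $F_{t,v}$ vanishes outside the event $|x(k)|\le t|\langle v,x\rangle|$, whose probability is at most $p+t$.

For $t=2^{-i}\ge p^2$ with $i\ge4$, this probability is at most $2^{1-i/2}$, so (14) gives $\|F_{t,v}\|_{\psi_1}\le Ci^{-1/2}$. Lemma A.1 with $n=K+\lceil2\log i\rceil\le N$ bounds the deviation, uniformly in $v$, by $Ci^{-1/2}(\log i)^{3/2}\nu$. The failure probabilities sum over $i$ to at most $Ce^{-K}$. For $t=0$ we use (14) with $\alpha=p$. Hence there is $i_0=i_0(\eta)$ such that w.h.p.
$$\sup_v|(\mathbb E_N-\mathbb E)F_{t,v}|\le\eta mp/4\tag{18}$$
for all $k$, for $t=0$, and for all $t=2^{-i}\in[p^2,2^{-i_0}]$.

Set $\tau=\min(\eta/8,2^{-i_0-2})$. Let $w=ae_k+v$ be as in **P2**, with $b=\|v\|>0$.

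If $b/a\ge p^2$, write $v/a=2^{-i}v'$ with $\frac12<\|v'\|\le1$. Multiply (17) by $a$, and use (18), Lemma A.4 and $1-a\le b^2$:
$$\begin{aligned}f(w)-f(e_k)-p\langle U_k,v\rangle&\ge\mu(w)-(1-p)-(1-a)\omega p-\eta pb/2\\&\ge pb\,(1-p-2b-\eta/2).\end{aligned}$$

If $b/a<p^2$, convexity gives $f(w)\ge af(e_k)+D_k(v)$, and $(1-a)f(e_k)\le p^2b$. Also
$$D_k(v)=p\langle U_k,v\rangle+\frac bm\,\mathbb E_NF_{0,v/b},\qquad \mathbb EF_{0,v/b}=mp\,\mu(v/b)\ge mp(1-p).$$
By (18), $f(w)-f(e_k)-p\langle U_k,v\rangle\ge pb\,(1-2p-\eta/4)$.

In both cases the lower bound is at least $(1-\eta)pb$ for small $p$.

**Proof of P3.** Let $E_0=\frac12(GG^T/N-\mathrm{Id})$, and let $E$ be its off-diagonal part. By Lemma A.1, w.h.p. $\|E\|\le C\nu\le Lp$ for an absolute $L$.

Condition on row $k$ of $G$, whose norm is w.h.p. at most $2\sqrt N$. The entries $E_{jk}$, $j\ne k$, are then independent centred Gaussians of variance at most $1/N$. If $|J|\le\gamma K$ and $\gamma\le\eta^2/4$, then $\|P_JEe_k\|>\eta\nu$ has probability at most $e^{-\eta^2K/8}$. There are at most $e^{\gamma\log(e/\gamma)K}$ such sets, so a union bound applies once $\gamma=\gamma(\eta)$ is small.

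Now let $\theta=\omega/5$. W.h.p. the diagonal entries of $E_0$ are at most $\theta p$ in modulus. Let $\hat g$ be the column of $G$ underlying $x$. For unit $w$, the variable $Z=\langle w,x-\hat g\rangle$ is uniformly subgaussian and has variance $p$. Splitting at $|Z|=p^{1/4}$ and using (14) shows that $\|Z\|_{\psi_1}\to0$ as $p\to0$, uniformly in $w$ and $K$. Apply Lemma A.1 to the functions $|\langle w,x\rangle|-|\langle w,\hat g\rangle|$, which are bounded in modulus by $|Z|$. W.h.p., for all unit $w$,
$$\Big|f(w)-\mu(w)-\Big(\frac{\|G^Tw\|_1}{mN}-1\Big)\Big|\le\theta p.\tag{19}$$
By the definition of $H$,
$$\frac{\|G^Tw\|_1}{mN}-1=w^TE_0w+\frac{H(G^Tw)}{mN}.\tag{20}$$

Let $Q=\{j:w_j^2>\theta\}$ and $\rho=\|P_{Q^c}w\|$. In Lemma A.4 we have $t_j\ge\rho$ on $Q$ and $t_j\ge1-\theta$ off $Q$. Thus
$$\Gamma(w)\ge(1-\rho^2)\frac\rho{1+\rho}+\rho^2\,\frac{1-\theta}2\ge\rho-\frac{\rho^2}2-\theta.$$
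Considering $\rho\le0.74$ and $0.74\le\rho\le1$ separately shows that
$$\min\{0.45,\,0.61\rho\}\le0.97\,(\rho-\rho^2/2).$$
Since $\sqrt{KN}/(mN)=\kappa p\le1.005p$, Lemma A.3 gives
$$\frac{H(G^Tw)}{mN}\ge-p\,(0.975\,\Gamma(w)+3\theta).$$
Combining this with (19), (20) and Lemma A.4, we obtain for $p\le0.005$
$$f(w)\ge1-p+w^TEw+0.02\,p\,\Gamma(w)-5\theta p.$$
As $\Gamma(w)\ge b(w)/2$, this is **P3**. ∎

### A.4 Proofs of the results in Section 5

**Proof:** (Theorems 5.1 and 5.2(a)). First, (D) implies (C) almost surely. Indeed, condition on $(z_{jn})$, $x_k$ and $\bar X_k$. Then $u=X_ks_k^T$ is a centred Gaussian vector. It is therefore either zero, or a random vector multiplied by an independent radius with a continuous law. The positively homogeneous function $\min\{\|d\|_\infty:\bar X_kd=u\}$ thus equals $1$ with probability zero. By Lemma 3.1, Theorem 5.1 reduces to the implication (D) $\Rightarrow$ (G).

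Fix $\zeta'\in(0,1/4]$. When $\kappa\ge1/2$ we have $p^2N\le2\pi K$, so a bound $Ce^{-cK}$ has the form (4). We distinguish four overlapping ranges.

(i) *$1/2\le\kappa\le1+\eta/2$, for a fixed $\eta\le\min(\eta_0,1/100)$.* Propositions 4.1 and 4.2 show that w.h.p. (D) implies (G).

(ii) *$1/2\le\kappa\le1-\zeta'$.* Take also $\eta\le\zeta'/2$. Letting $v\to0$ in **P2** gives $D_k(v)\ge p(1-\kappa-3\eta/2)\|v\|\ge0$. By (i), (G) holds w.h.p.

(iii) *$\kappa<1/2$.* Add independent rows to $X$ until it has $K'=\lceil m^2p^2N/4\rceil\ge K$ rows. The new value of $\kappa$ lies in $[1/2,3/4]$. By (ii), the enlarged matrix satisfies (G) except with probability $Ce^{-cK'}$, which has the form (4). Restricting to competitors $\operatorname{diag}(\mathbf\Psi,\mathrm{Id})$ gives (G) for $X$.

(iv) *$\kappa\ge1+\zeta'$.* Let $\eta=\zeta'/8$. By (16), w.h.p. $\|U_1\|\ge(1-\eta)\kappa$. By Hoeffding's inequality, w.h.p. $x_1$ has at most $pN+\eta\sqrt{KN}$ zeros. Condition on $x_1$ and $X_1$. This fixes $v=-U_1/\|U_1\|$ and does not affect the law of the entries of $\bar X_1$. Then $\|\bar X_1^Tv\|_1$ is a sum of at most $N$ independent, uniformly subgaussian terms, one for each zero of $x_1$, each of mean at most $m$. Hence w.h.p.
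$$D_1(v)\le-(1-\eta)\kappa p+p+2\eta\nu\le p\big(1-(1-3\eta)\kappa\big)<0.$$
So (D) fails, and with it (C), (L) and (G).

Theorem 5.2(a) follows from (ii), (iii) and (iv), since $\kappa^2=\pi K/(2p^2N)$. Theorem 5.1 follows from (i) with $\eta=\min(\eta_0,1/100)$, from (iii), and from (iv) with $\zeta'$ equal to half this number. ∎

**Proof:** (Theorem 5.2(b)). By Theorem 5.1 it suffices to find the threshold for (D), which follows from published results. Condition (D) holds for row $k$ exactly when the kernel of $X$ with row $k$ deleted meets the compact convex set
$$T_k=\{y\in\mathbb R^N:\ y_{\Lambda_k}=s_k,\ \|y\|_\infty\le1\}.$$
This set depends only on $x_k$, and the cone it generates is polar to the descent cone of the $\ell^1$ norm at $x_k$.

The statistical dimensions of polar cones add up to $N$. By [1, Proposition 4.5], that of the descent cone is within $2\sqrt{N/|\Lambda_k|}$ of $N(1-\delta(p_k))$, where $p_k=1-|\Lambda_k|/N$. So, with probability tending to one, every $T_k$ has statistical dimension $(\delta(p)+o(1))N$. Note that $\delta(p)>0$.

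We now use [10, Theorem I]. Let $T\subset\mathbb R^N\setminus\{0\}$ be compact and convex, with statistical dimension $d_T$ at least a fixed multiple of $N$. Consider a $d\times N$ matrix with i.i.d. symmetric, standardised entries from a fixed law with all moments finite. For fixed $\epsilon>0$, except with probability $O(N^{-2})$, its kernel meets $T$ if $d\le(1-\epsilon)d_T$ and misses $T$ if $d\ge(1+\epsilon)d_T$. Apply this with $d=K-1$, conditionally on $x_k$, and take a union bound over $k$. ∎

**Proof:** (Proposition 5.3). Theorem 5.2(a) gives (G). Let $w$ be a unit left singular vector of $G$ for its smallest singular value. The semicircle law for $K/N\to0$ [3] gives $\|G^Tw\|\le\sqrt N(1-\nu+o(\nu))$ in probability. By rotation invariance, the direction of $G^Tw$ is uniform up to sign. Therefore
$$\frac{\|G^Tw\|_1}{mN}\le1-\nu+o(\nu)$$
in probability. By (19) and Lemma A.4, $f(w)\le1-p/2-\nu+o(p)$. On the other hand, $\min_kf(e_k)\ge1-p-o(p)$ by **P2**. The limit of $\nu/p$ exceeds $1/2$, which proves the claim. ∎
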